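# Few Bits In, Few Bits Read: Local Noise Generation at the Entropy Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that biased coins can be generated locally from a seed that is essentially as short as that of the best unrestricted sampler. Consider $n$ independent coins whose biases have $d$ binary digits and are bounded away from 0 and 1. Suppose that some function of $m$ unbiased bits samples them with error $\delta\ge2^{-\gamma n}$, where $\gamma>0$ is a small constant. Then a function of $m+O(\log(1/\delta))$ bits, in which each coin reads $O(d)$ fixed seed bits, samples them with error $2\delta$. For bias $1/4$ this is a constant-depth circuit of fan-in two whose seed exceeds the entropy by only $O(\sqrt{n\log(1/\delta)})$ bits. Earlier circuits of this kind needed a linear excess. Arbitrary biases bounded away from 0 and 1, and the exponential noise used for privacy, are handled with logarithmic locality.

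The construction also yields data structures. For every sufficiently large $q$, subsets of $[n]$ of any fixed density can be stored with $n/2^{\Omega(q)}+O(\log n)$ redundant bits and queried with $q$ non-adaptive bit probes. At density $1/3$ this matches a lower bound of Viola. At any fixed dyadic density, such as $1/4$, the analogous lower bound is false: a constant number of probes and $O(n/\log n)$ redundant bits suffice. All constructions are probabilistic, and we do not give efficient encoders for the data structures.

## 1 Introduction

Dwork, Kenthapadi, McSherry, Mironov and Naor [3] removed the trusted administrator of a private database by having the data holders generate the noise in shares. Their exponential noise is assembled from many biased coins. Every unbiased input bit has to be produced in shares, and depth costs rounds, so they looked for shallow circuits that turn few unbiased bits into many biased coins.

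Each goal is easy to meet alone. Comparing $d$ fresh bits with the expansion of the bias gives a coin that depends on only $d$ inputs, at a price of $d$ bits per coin. The method of Knuth and Yao [8] spends little more than the entropy, but a coin may then depend on the whole seed. The circuits of [3] lie in between. One uses about two bits per coin in depth $\Theta(\log^2(nd))$. Others feed comparators with hard-wired linear combinations of a short seed.

The question has since been studied as one of *local sampling* [15]. The best result we know is due to Horacsek, Lee, Shinkar, Viola and Zhou [5]. They sample dyadic product distributions of constant support from $\varepsilon n$ bits more than the entropy, with a locality that depends on $\varepsilon$. They also reach an excess of $\sqrt n\,\mathrm{polylog}\,n$ when an output may read a constant number of $O(\log n)$-bit words.

Neighboring problems exhibit similar trade-offs. Mazumdar, Chandar and Wornell [9] compress a memoryless source to within $\varepsilon$ of its entropy with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ probes per decoded symbol, and give a lower bound of order $\log\varepsilon^{-1}$ for non-dyadic sources. Viola [14] proves that storing the $n/3$-subsets of $[n]$ for $q$-probe membership queries requires $n/2^{O(q)}-\log n$ redundant bits. The dictionaries of [11, 7] have small redundancy, but read whole words, adaptively. For exact sequential samplers, approaching the entropy can require growing memory [1].

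Our main result is that for dyadic biases bounded away from 0 and 1 *there is no trade-off between locality and seed length*. A locality proportional to the number of digits in the biases already gives the seed length of an unrestricted sampler, up to an additive $O(\log(1/\delta))$ and a factor two in the error (Theorem 1 and Corollary 1). The biases need not be equal. From the same analysis we obtain the membership results stated in the abstract (Corollary 4). We also close the exponential gap for locally decodable compression of a biased coin (Corollary 5). To our knowledge, no earlier scheme for a biased source, for sampling or for storage, combined a constant number of bit probes with sublinear redundancy.

The sampler is short enough to describe here.

**Structure of the Sampler**

1. **Group:** Divide the coins into blocks of constant size, so that no outcome of a block has probability above $1/2$.
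2. **Spread:** For each block, form a word from linear combinations of a few seed bits, so that the words of any small set of blocks are exactly independent.
3. **Mix:** Add to the word a hard-wired random affine function of a few more seed bits.
4. **Lock:** Add to the *most significant bit* of the word the parity of a few further seed bits.
5. **Compare:** Read the word as a number in $[0,1)$ and apply the inverse distribution function of the block.

The key is Step 4. A local sampler normally wastes entropy because a change to one seed bit goes unnoticed with constant probability. The lock guarantees that every sparse change to the seed moves some word by exactly $1/2$, and such a move is always noticed.

Several ingredients have earlier sources. Feeding comparators with sparse linear combinations comes from [3], and Step 2 is the usual route from expansion to bounded independence [12]. The analysis is a second-moment calculation of the soft-covering type [17, 4]. That the absence of nearby solutions can make a counting bound tight is familiar from random XOR equations [2] and locked constraint problems [18]. The closest precedents are the compound codes of [6, 16], which reach information-theoretic limits with bounded degrees by imposing sparse parity checks on the message. A local sampler cannot impose checks on its seed. Instead, we make the values of the checks part of the noise.

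Section 2 gives definitions and states the main theorem. Section 3 chooses the wires, and Section 4 analyzes the sampler. Section 5 treats storage and compression.

## 2 Definitions and Other Tools

*Model of Computation.* A *sampler* is a function of a uniform seed $u\in\{0,1\}^m$. It has *locality* $q$ if each output variable depends on at most $q$ fixed positions of $u$. Its *error* is the statistical distance between its output and the target distribution $P$. Circuits have fan-in two.

Logarithms are binary, $h$ is the binary entropy function, and $|v|$ is Hamming weight. We write $\iota(y)=\log(1/P(y))$, so that the entropy of $P$ is $H=\mathbb E\,\iota(y)$.

**Definition 1.** *Let $0<\beta\le1/2$ and $d\ge2$. A product $P=P_1\times\dots\times P_n$ is $(\beta,d)$-regular if, for every $j$, all probabilities of $P_j$ are multiples of $2^{-d}$, none exceeds $1-\beta$, and $\sum_z\sqrt{P_j(z)}\le1/\beta$.*

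Coins with $d$-digit biases in $[\beta,1-\beta]$ are regular. Throughout, $\beta$ is fixed and $n$ is sufficiently large in terms of $\beta$. Hidden constants depend only on $\beta$ unless we say otherwise. So does $\gamma>0$, which may decrease from one statement to the next.

**Theorem 1.** *Let $P$ be $(\beta,d)$-regular. For every $m$ and every $t\ge0$ there is a sampler with an $m$-bit seed, locality $O(d)$, and error at most*
$$\Pr_{y\sim P}[\iota(y)>m-t]+2^{(1-t)/2}+2^{-\gamma n}.$$
*When the variables are coins, it is computed by a circuit of depth $O(\log d)$ with $O(nd^2)$ gates.*

The first term is essentially forced on every sampler, which gives the following comparison.

**Corollary 1.** *Let $P$ be $(\beta,d)$-regular and $2^{-\gamma n}\le\delta\le1/2$. Suppose some set of at most $2^m$ outcomes has probability at least $1-\delta$. This holds, in particular, if any sampler with an $m$-bit seed has error at most $\delta$. Then there is a sampler with locality $O(d)$, seed length $m+O(\log(1/\delta))$, and error at most $2\delta$.*

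*Proof.* The members of the set with $\iota(y)>m+t$ have total probability at most $2^{-t}$. Hence $\Pr[\iota(y)>m+t]\le\delta+2^{-t}$. Apply Theorem 1 with $m+3t$ and $2t$ in place of $m$ and $t$, where $t=\lceil\log(6/\delta)\rceil$. □

We need two standard objects. The first is a $D\times K$ binary matrix $G$ in which every nonzero combination of rows has weight at least $K/4$. It exists whenever $K\ge8D$, since a random matrix fails with probability at most $2^De^{-K/8}<1$. The second is the check matrix of an expander code [13].

**Lemma 1.** *For every $C\ge1$ there is $\alpha_*>0$ such that, whenever $2\le N\le m\le CN$, there are lists $L_1,\dots,L_N$ of at most $25C$ positions in $[m]$ with the following property. Every $v\in\{0,1\}^m$ with $|v|\le\alpha_*m$ has odd parity on at least $2|v|$ of the lists.*

*Proof.* Each position throws 8 balls independently into $N'=\lfloor N/2\rfloor$ bins. Consider the $8j$ balls of a set of $j$ positions, in order. Call a ball a repeat if it lands in a bin holding an earlier one of these balls. The probability that some $j$-set has at least $2j$ repeats is at most
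$$\binom mj2^{8j}(8j/N')^{2j}\le(2^{19}C^2j/m)^j .$$
For $j\le\alpha_*m$, with $\alpha_*=2^{-21}C^{-2}$, these bounds sum to less than 1. Fix an outcome in which no such set exists. Each set of $j\le\alpha_*m$ positions then has at least $4j$ bins containing exactly one of its balls.

Split the bins into lists of at most $\lceil8m/N'\rceil\le25C$ balls. This gives at most $2N'\le N$ lists and preserves the property. Pad with empty lists. □

## 3 Wiring the Seed

Suppose for a moment that locality did not matter. We could then assign to each seed an independent sample from $P$. The probability of producing $y$ would have relative variance at most $2^{\iota(y)-m}$, which is small for typical $y$. In a local sampler the outputs on different seeds are correlated. We will choose wires for which these correlations only double the bound, up to an exponentially small term.

There are $N$ blocks, each with a word of $D$ bits. Block $i$ has three lists of seed positions, with repetitions allowed:

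- $K$ *code wires* $I_i$;
- $K$ *mixing wires* $J_i$;
- the *lock wires* $L_i$ of Lemma 1.

It also has a *key*, consisting of a $D\times K$ binary matrix $R_i$ and a shift $c_i\in\{0,1\}^D$. Let $e=10\cdots0$. Over GF(2), put
$$A_iu=G\,u[I_i]+R_i\,u[J_i]+\Big(\sum_{j\in L_i}u_j\Big)e .$$
The word of block $i$ is $A_iu+c_i$.

We fix the wires once and for all, and leave the keys random. This separation will matter in Section 5. For $v\in\{0,1\}^m$ let
$$Z(v)=\{i: v[J_i]=0\}$$
be the set of blocks whose mixing wires miss $v$. Let $c=2^{-29}$.

**Lemma 2.** *Fix $C\ge1$ and $0<\mu<1/2$. There are $\alpha_1>0$, $K_0$ and $N_0$ such that the following holds for all $N\ge N_0$, $N\le m\le CN$ and $D\ge1$. Put*
$$K=\max(K_0,8D),\qquad \sigma=2^{-26}m/K,\qquad \alpha_0=1/(100K^2).$$
*Then $\sigma\le\mu N$, and the code and mixing wires can be chosen so that, for all matrices $R_i$:*

- **(W1)** *If $|S|\le\sigma$ and $v$ is uniform, the words $A_iv$, $i\in S$, are uniform and independent.*
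- **(W2)** *If $0<|v|\le\alpha_0m$, some block $i\in Z(v)$ has $A_iv=e$.*
- **(W3)** $\sum_{v:\ \alpha_0m<|v|\le\alpha_1m}2^{|Z(v)|-N}\le1$.
- **(W4)** *If $|v|>\alpha_1m$, then $|Z(v)|\le\mu N$.*
- **(W5)** *For uniform $v$, $\Pr[|Z(v)|>\sigma]\le16\cdot2^{-cm}$.*

*Proof.* Choose $\alpha_1\in(0,1)$ with $C\alpha_1\ln(e/\alpha_1)\le1/8$. (In numerical estimates, $e$ is Euler's number.) Take $K_0$ and $N_0$ large in terms of $C,\mu,\alpha_1$. In particular $K\ge25C$, $\alpha_0\le\alpha_*$ and $\sigma\le\mu N$. Choose every code wire and mixing wire independently and uniformly in $[m]$. We show that each property fails with probability at most $1/8$.

*(W1).* Fix a set $S$ of $s$ blocks, $1\le s\le\sigma$. These blocks have at most $3Ks$ wires. Expose their mixing wires first, and then their $Ks$ code wires one at a time. Call a code wire a repeat if its position is already used by a lock wire, a mixing wire or an earlier code wire of $S$.

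Given the past, a repeat has probability at most $x=3Ks/m\le2^{-24}$. So at least $Ks/8$ repeats occur with probability at most
$$2^{Ks}x^{Ks/8}\le x^{Ks/12}.$$
The number of sets $S$ is at most $(em/s)^s=(3eK/x)^s$. For large $K$ we have $3eKx^{K/12-1}\le1/10$. Thus, except with probability $1/9$, every such $S$ has fewer than $K|S|/8$ repeats.

Assume this. Fewer than $K|S|/4$ code wires of $S$ then share their position with another wire of $S$. So some block $i\in S$ has fewer than $K/4$ such code wires. Take any nonzero vectors $\xi_j\in\{0,1\}^D$, $j\in S$. The vector $G^T\xi_i$ has weight at least $K/4$, and therefore equals 1 on an unshared code wire. The seed bit on that wire has coefficient 1 in $\sum_{j\in S}\langle\xi_j,A_jv\rangle$, whatever the $R_j$ are. Hence no nontrivial linear combination supported on at most $\sigma$ blocks vanishes identically. This is (W1).

*(W2).* Let $|v|=j$ with $1\le j\le\alpha_0m$. By Lemma 1, at least $2j$ blocks have odd lock parity. If the code and mixing wires of one of them all miss $v$, it is the required block. Each block is hit independently with probability at most $2Kj/m$. The failure probability is therefore at most
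$$\sum_{1\le j\le\alpha_0m}\binom mj(2Kj/m)^{2j}\le\sum_{1\le j\le\alpha_0m}(4eK^2j/m)^j\le\sum_{j\ge1}(4e/100)^j<1/8 .$$

*(W3).* Let $|v|=j=\alpha m$ with $\alpha_0<\alpha\le\alpha_1$. Each block lies in $Z(v)$ independently with probability $(1-\alpha)^K$. Hence
$$\mathbb E\,2^{|Z(v)|-N}=\Big(1-\frac{1-(1-\alpha)^K}2\Big)^N\le\exp\big(-N\min(1,\alpha K)/4\big).$$
There are at most $\exp(CN\alpha\ln(e/\alpha))$ vectors of weight $j$. We have $C\alpha\ln(e/\alpha)\le1/8$ by the choice of $\alpha_1$. We also have $C\ln(e/\alpha)\le C\ln(100eK^2)\le K/8$ for large $K$. So there are at most $\exp(N\min(1,\alpha K)/8)$ such vectors.

The expectation of the sum in (W3) is thus at most
$$me^{-N/8}+\sum_{j\ge1}e^{-jK/(8C)}\le1/8 .$$
Apply Markov's inequality.

*(W4).* A union bound over $v$ and over sets of blocks bounds the failure probability by
$$2^m2^N(1-\alpha_1)^{K\mu N}\le\big(2^{C+1}e^{-\alpha_1\mu K}\big)^N\le1/8 .$$

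*(W5).* Put $s=\lfloor\sigma\rfloor+1$. Except with probability $e^{-m/8}$, a uniform $v$ has weight at least $m/4$. For such a $v$, the probability over the wires that $|Z(v)|\ge s$ is at most
$$\binom Ns(3/4)^{Ks}\le\big(e\,2^{26}K\,(3/4)^K\big)^s\le(27/32)^{Ks}\le2^{-cm},$$
again for large $K$. So the probability in (W5) has expectation at most $2\cdot2^{-cm}$. Apply Markov's inequality once more. □

## 4 Generating the Noise

Let block $i$ have a target distribution $P^{(i)}$ whose probabilities are multiples of $2^{-D}$ and are at most $1/2$. Read a word as an integer in $[0,2^D)$. Divide this range into intervals, giving each outcome $z$ an interval of $2^DP^{(i)}(z)$ integers. Let $g_i$ map each word to the outcome that owns it. The output of block $i$ is
$$g_i(A_iu+c_i).$$

Flipping the top bit moves a word by $2^{D-1}$, and no interval contains two integers that far apart. So for every word $x$,
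$$g_i(x)\ne g_i(x+e),\tag{1}$$
where the addition is over GF(2).

### 4.1 The Variance of an Outcome

In this subsection $y=(y_1,\dots,y_N)$ lists the outcomes of the blocks, and $P=\prod_iP^{(i)}$. Let $Q(y)$ be the fraction of seeds that produce $y$. It is a random variable depending on the keys. Put
$$p_i=P^{(i)}(y_i),\qquad B(y)=\sum_{S\subseteq[N],\ |S|\le\mu N}\ \prod_{i\in S}\frac1{p_i}.$$

**Lemma 3.** *With the wires of Lemma 2 and independent uniform keys, every $y$ with $P(y)>0$ satisfies*
$$\mathbb E\Big(\frac{Q(y)}{P(y)}-1\Big)^2\le2^{1+\iota(y)-m}+32\cdot2^{-cm}B(y).$$

*Proof.* For a uniform word $x$, define
$$\phi_i(a)=p_i^{-2}\,\Pr_x[g_i(x)=g_i(x+a)=y_i].$$
Then $0\le\phi_i\le1/p_i$, the average of $\phi_i$ is 1, and $\phi_i(e)=0$ by (1).

First fix the matrices $R_i$ and average over the shifts. For each seed, the shifts make the words uniform and independent, so $Q(y)$ has mean $P(y)$. Writing a pair of seeds as $u$ and $u+v$, we get
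$$\mathbb E_{\rm shifts}\Big(\frac{Q(y)}{P(y)}-1\Big)^2=\mathbb E_v\prod_i\phi_i(A_iv)-1=\sum_{S\ne\emptyset}\mathbb E_v\prod_{i\in S}\big(\phi_i(A_iv)-1\big).$$
By (W1), every term with $|S|\le\sigma$ is exactly zero.

Now average over the matrices, and let $\kappa_i(v)=\mathbb E_{R_i}\phi_i(A_iv)$. If $i\notin Z(v)$, then $R_i\,v[J_i]$ is uniform and $\kappa_i(v)=1$. The matrices are independent, so the quantity to be bounded equals $\mathbb E_v\Phi(v)$, where
$$\Phi(v)=\sum_{S\subseteq Z(v),\ |S|>\sigma}\ \prod_{i\in S}(\kappa_i(v)-1).$$

If $|Z(v)|\le\sigma$, then $\Phi(v)=0$. Otherwise, add and subtract the terms with $|S|\le\sigma$. Since $|\kappa_i-1|\le1/p_i$ and $\sigma\le\mu N$, this gives
$$\Phi(v)\le\Pi(v)+B(y),\qquad\text{where }\ \Pi(v)=\prod_{i\in Z(v)}\kappa_i(v)\ge0 .$$
We bound $\Pi(v)$ according to the weight of $v$.

1. If $v=0$, then $\Pi(v)\le2^{\iota(y)}$.
2. If $0<|v|\le\alpha_0m$, then $\Pi(v)=0$, by (W2) and $\phi_i(e)=0$.
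3. If $\alpha_0m<|v|\le\alpha_1m$, then $\Pi(v)\le2^{\iota(y)}\prod_{i\notin Z(v)}p_i\le2^{\iota(y)}2^{|Z(v)|-N}$. By (W3), these values sum to at most $2^{\iota(y)}$.
4. If $|v|>\alpha_1m$, then $\Pi(v)\le B(y)$, by (W4).

Each $v$ has probability $2^{-m}$. Therefore
$$\mathbb E_v\Phi(v)\le2\cdot2^{\iota(y)-m}+2B(y)\Pr[|Z(v)|>\sigma],$$
and (W5) finishes the proof. □

### 4.2 Proof of Theorem 1

Let $w=\lceil1/\beta\rceil$. Divide the variables into $N=\lfloor n/w\rfloor$ blocks, each containing between $w$ and $2w$ variables. Put
$$D=2wd,\qquad\Gamma=\beta^{-2w},\qquad C=\lceil2\log\Gamma\rceil+3 .$$
The probabilities of a block are multiples of $2^{-D}$ and are at most $(1-\beta)^w<1/2$. Their square roots sum to at most $\Gamma$. Choose $\mu\in(0,1/2)$ so small that
$$2^{h(\mu)}\Gamma^\mu\le2^{c/4}.\tag{2}$$
The choice is possible because $c$ is an absolute constant. The resulting $K_0$ and $N_0$ depend only on $\beta$. Each block reads at most $2K+25C=O(d)$ seed bits.

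Suppose first that $N\le m\le CN$. The error of the sampler is $\sum_y\max(0,P(y)-Q(y))$. We bound the summand by $P(y)$ when $\iota(y)>m-t$, and use Lemma 3 and the Cauchy–Schwarz inequality otherwise. The expected error is then at most
$$\Pr[\iota(y)>m-t]+2^{(1-t)/2}+6\cdot2^{-cm/2}\,\mathbb E_{y\sim P}\sqrt{B(y)} .$$
The blocks of $y$ are independent and $\mathbb E\,p_i^{-1/2}\le\Gamma$. By subadditivity of the square root and (2),
$$\mathbb E\sqrt{B(y)}\le\sum_{|S|\le\mu N}\Gamma^{|S|}\le2^{h(\mu)N}\Gamma^{\mu N}\le2^{cN/4}.$$
The last term of the expected error is thus at most $6\cdot2^{-cN/4}\le2^{-\gamma n}$. Fix keys that do at least as well as the average.

If $m<N$ there is nothing to prove, because $\iota(y)\ge N$ for all $y$. If $m>CN$, use only $CN$ seed bits and apply the preceding case with $t=N$. Since $\mathbb E\,2^{\iota(y)/2}\le\Gamma^N$, we have $\Pr[\iota(y)>(C-1)N]\le2^{-N}$. The whole error is then at most $2^{-\gamma n}$, after decreasing $\gamma$.

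Finally, each of the $D$ bits of a word is a parity of $O(d)$ seed bits, possibly complemented. For coins, $g_i$ compares the word with a constant number of hard-wired thresholds. This takes depth $O(\log d)$ and $O(d^2)$ gates per block. □

### 4.3 Arbitrary Biases and Exponential Noise

**Corollary 2.** *Let $2^{-\gamma n}\le\delta\le1/2$. Any $n$ independent coins with biases in $[\beta,1-\beta]$ and total entropy $H$ can be sampled with error $\delta$ from*
$$H+O\big(\sqrt{n\log(1/\delta)}\big)$$
*bits. The locality is $O(d)$ and the depth is $O(\log d)$. Here $d$ is the number of digits in the biases, or $O(\log(n/\delta))$ for arbitrary real biases.*

*Proof.* Rounding real biases to $O(\log(n/\delta))$ digits changes the distribution by at most $\delta/2$ and the entropy by $O(1)$. It keeps the biases in $[\beta/2,1-\beta/2]$. By Hoeffding's inequality, the set $\{y:\iota(y)\le H+\lambda\}$ has probability at least $1-\delta/4$ for some $\lambda=O(\sqrt{n\log(1/\delta)})$. It has at most $2^{H+\lambda}$ members. Apply Corollary 1. □

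For real biases the locality cannot be improved in general when $\delta\le1/n$. A coin that reads $q$ bits misses the bias $1/3$ by at least $2^{-q}/3$, so $q\ge\log(1/(3\delta))$.

We turn to the noise of [3]. Let $\ell\ge0$ be an integer with $\Pr[\ell]\propto\exp(-\ell/R)$, and let the noise be $\pm(\ell+1/2)$ with a uniform sign. The half-unit offset lets the noise determine its sign. Adjacent values have probabilities within a factor $\exp(1/R)$, as privacy requires.

**Corollary 3.** *Let $R\ge1$ and $2^{-\gamma n}\le\delta\le1/4$. Suppose some function of $m$ bits produces $n$ independent samples of this noise with error $\delta$. Then they can be produced with error $3\delta$ from $m+O(\log(1/\delta))$ bits, so that each bit of each sign and each $\ell$ depends on $O(\log(n\log(2R)/\delta))$ seed bits. All constants are absolute.*

*Proof.* Let $k=\lceil\log R\rceil$. As shown in [3], the binary digits of $\ell$ are independent, and digit $i$ has bias $1/(1+\exp(2^i/R))$. For $i<k$ this lies in $[1/4,1/2]$. The remaining part $\lfloor\ell/2^k\rfloor$ is geometric, with ratio between $e^{-2}$ and $e^{-1}$.

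Round every probability down to a multiple of $2^{-d}$, and give the lost mass to the value 0. This moves each of the $n(k+2)$ variables by $O(d2^{-d})$. For a suitable $d=O(\log(n(k+2)/\delta))$, the rounded product is $(1/10,d)$-regular and within $\delta/3$ of the original. The range of the given function has rounded probability at least $1-4\delta/3$. Corollary 1 now gives error at most $8\delta/3+\delta/3$. □

In a distributed implementation, the seed length is the number of unbiased bits that must be generated in shares. With linear secret sharing in characteristic two, the words are computed without communication. Only the comparisons need secure multiplications.

## 5 Generalizations

A sampler can also serve as a decoder: to store $y$, write down a seed that produces it. Theorem 1 covers most strings in this way. Lemma 3 holds for each string separately, and this lets us cover all of them.

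### 5.1 Storing Every Likely String

A set $Y\subseteq\{0,1\}^n$ is *stored in $M$ bits with $q$ probes* if there is an encoding $Y\to\{0,1\}^M$ from which each bit $y_j$ can be recovered, without error, by reading $q$ positions. Our probes are non-adaptive: the positions depend only on $j$.

**Theorem 2.** *Let $P$ consist of $n$ coins with $d$-digit biases in $[\beta,1-\beta]$, and let $Y=\{y:\iota(y)\le m_0\}$, where $m_0\ge0$.*

*(a) For every integer $r$ with $4\le r\le\gamma n$, the set $Y$ can be stored in $m_0+r+O(\log n)$ bits with $O(d+\log(n/r))$ probes.*

*(b) For fixed $d$ and sufficiently large $n$, it can be stored in $m_0+O(n/\log n)$ bits with $O(1)$ probes. Here the constants depend on $\beta$ and $d$.*

*Proof.* Use the blocks and parameters of Section 4.2. For coins, $p_i\ge1/\Gamma$ always. Hence (2) gives $B(y)\le2^{cN/4}$ for *every* $y$. Also $N\le\iota(y)\le N\log\Gamma$ for every $y$, so we may assume that $m_0$ lies in this range. Take $m=\lceil m_0\rceil+r$, which lies between $N$ and $CN$.

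For $y\in Y$, Lemma 3 and Chebyshev's inequality show that
$$\Pr_{\rm keys}[Q(y)=0]\le2^{1-r}+32\cdot2^{-3cN/4}\le3\cdot2^{-r}\le2^{-r/2}.$$
Draw $T$ independent collections of keys, all for the same wires, where $Tr/2>n$. By a union bound we can fix the draws so that every $y\in Y$ is produced by some seed $u$ under some draw $\tau\in[T]$. (This step is in the spirit of [10].)

For (a), take $T=\lfloor2n/r\rfloor+1$ and store $u$ and $\tau$. A query reads $\tau$ and the wires of one block. The wires do not depend on $\tau$, so the probes are non-adaptive.

For (b), a query cannot afford to read $\tau$. However, it needs only the key of its own block, which has $\kappa=(K+1)D=O(1)$ bits. Take
$$T=\Big\lfloor\frac{\log n}{2\kappa}\Big\rfloor,\qquad r=\lceil2n/T\rceil+1=O(n/\log n).$$
Call the sequence of the $T$ keys of a block its *profile*. There are at most $2^{\kappa T}\le\sqrt n$ possible profiles. Store $u$ and, for every possible profile, its $\tau$-th entry. This table takes at most $\kappa\sqrt n$ bits.

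The profile of each block is fixed in advance and does not depend on $y$. A query therefore reads the $\kappa$ bits stored for its block's profile, together with the block's wires. □

### 5.2 Membership

**Corollary 4.** *(a) Let $\beta n\le k\le(1-\beta)n$. For every $q\ge q_0(\beta)$, the $k$-subsets of $[n]$ can be stored in*
$$\log\binom nk+n/2^{\Omega(q)}+O(\log n)$$
*bits with $q$ non-adaptive probes.*

*(b) If $k/n$ is a fixed dyadic rational in $(0,1)$, they can be stored in $\log\binom nk+O(n/\log n)$ bits with $O(1)$ non-adaptive probes. The constants depend on $k/n$.*

*Proof.* Round $p=k/n$ to a $d$-digit number $p'$, with $d$ large enough that $p'\in[\beta/2,1-\beta/2]$. Let $P$ consist of coins of bias $p'$. Every string of weight $k$ has
$$\iota(y)=nh(p)+n\,\mathrm{KL}(p\|p')\le\log\binom nk+\log(n+1)+O(n4^{-d}).$$
For (a), apply Theorem 2(a) with $r=\max(4,\lceil n2^{-d}\rceil)$, taking $d$ to be a small constant multiple of $q$. For (b), take $p'=p$, so that the divergence vanishes, and apply Theorem 2(b). □

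Viola [14] proves that for $k=n/3$, even adaptive $q$-probe schemes need $\log\binom nk+n/2^{O(q)}-\log n$ bits. So at density $1/3$ the optimal redundancy is $n/2^{\Theta(q)}$, up to an additive $O(\log n)$, for all $q\ge q_0$. His proof uses the fact that $1/3$ is far from every multiple of $2^{-q}$. Part (b) shows that this is essential, since at density $1/4$ the statement itself fails.

### 5.3 Locally Decodable Compression

**Corollary 5.** *Consider $n$ independent coins of a fixed bias $p\in(0,1)$, with $n$ sufficiently large. Constants may depend on $p$.*

*(a) For every sufficiently small fixed $\varepsilon>0$, there is a code of length $(h(p)+\varepsilon)n$ with failure probability $2^{-\Omega(\varepsilon^2n)}$ in which each symbol is decoded with $O(\log(1/\varepsilon))$ non-adaptive probes.*

*(b) Let $p$ be dyadic and $2^{-\gamma n}\le\delta\le1/2$. If any code of length $m$ fails with probability at most $\delta$, then some code of length $m+O(\log(1/\delta))$ with $O(1)$ non-adaptive probes fails with probability at most $2\delta$.*

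*Proof.* For (a), round $p$ to $O(\log(1/\varepsilon))$ digits so that the divergence is at most $\varepsilon/4$. Apply Theorem 2(a) to the rounded coins, with $m_0=(h(p)+\varepsilon/2)n$ and $r=\lfloor\varepsilon n/4\rfloor$. By Hoeffding's inequality, the source falls outside $Y$ with probability $2^{-\Omega(\varepsilon^2n)}$.

For (b), the strings decoded correctly by the given code form a set as in Corollary 1. Use the resulting sampler as the decoder. The probability that the source falls outside its range is at most its error. □

## 6 Summary of Results

For coins whose biases are dyadic and bounded away from 0 and 1, locality costs almost nothing in randomness. Reading a number of seed bits proportional to the precision of the biases suffices to come within $O(\log(1/\delta))$ bits of any sampler, for errors $\delta$ down to $2^{-\gamma n}$. The same holds, with logarithmic locality, for exponential noise. Used as a decoder, the sampler gives the optimal bit-probe trade-off for membership at density $1/3$, and constant-probe membership with sublinear redundancy at fixed dyadic densities.

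The constants in our proofs are large, and the wires and keys are chosen at random. Once they are fixed, sampling and decoding are efficient, but we know no efficient way to encode. Explicit constructions and efficient encoders remain open. So does the question of whether the redundancy $O(n/\log n)$ in Corollary 4(b) can be reduced.
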